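\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Row}{\operatorname{Row}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\nul}{\mathrm{null}}
\newcommand{\gb}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}

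\title{Lower Bounds for In-Context Learning of Linear Tasks\\
and a Metric-Independent Emergence Threshold in Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a transformer can produce an answer that its context forces. The context consists of $n$ independent uniform examples of an unknown linear form on $\F_Q^d$, and it determines every query with high probability once $n$ slightly exceeds $d$. We prove that a decoder-only softmax transformer of constant depth, with width and precision $d^{o(1)}$ and one token per field element, remains at chance when given $d+d^{1-\epsilon}$ examples and $d^{2-\epsilon}$ tokens of chain of thought. The result holds for all weights and uses no complexity assumption. In general, if each example retains from attention $\omega$ times as many bits as it contains, then $L$ layers fail until the surplus $n-d$ has order $d/\omega^{F_{L+1}-1}$ or the continuation is as long as order $d/\omega^{F_{L+2}-1}$ examples. Here $F_j$ is the $j$th Fibonacci number. Below these scales the answer is almost independent of the hidden task, so no bounded score registers progress. With one token per example, a three-layer construction matches the chain-of-thought bound up to polylogarithmic factors, which gives an emergence threshold that is not an artifact of the metric. Both Fibonacci exponents are optimal in an autoregressive communication model. The proof expands a statistic of the context over the lattice of planted kernels and carries a decay estimate through the layers by polynomial extrapolation.
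\end{abstract}

\section{Introduction}

This paper separates what a context determines from what a transformer can extract from it. The setting is the finite-field linear task family. A hidden vector $\theta\in\F_Q^d$ labels $n$ independent uniform inputs $a_i$ by $\theta^\top a_i$, and the model must label a query. For $Q=2$ this is in-context learning of parities. Alpay and Alakkad \cite{AA26} use this family as their exact model of in-context determinacy. They observe that the context forces every answer with probability
\begin{equation}\label{eq:id}
I_d(n)=\prod_{i=0}^{d-1}(1-Q^{i-n})\ \ge\ 1-Q^{d-n},
\end{equation}
and they propose to test whether language models follow this curve. They also ask when a jump in performance is more than an effect of the scoring rule.

We show that, in high dimension, a shallow and narrow decoder cannot follow the curve without a very long chain of thought. Suppose that the decoder has $L$ layers and that the tokens of one example retain at most $\omega d\log_2Q$ bits of attention output. Put
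\begin{equation}\label{eq:s}
s_\ell:=\frac{\omega d}{(C\omega)^{F_{\ell+1}}},\qquad C:=2^{23},
\end{equation}
where $F_0=0$, $F_1=1$, $F_{j+1}=F_j+F_{j-1}$. If $n\le d+s_L$, and the query and the chain of thought together are no longer than $s_{L+1}$ examples, then the accuracy on any nonzero query is at most $1/Q+Q^{1-s_L}$ (Corollary~\ref{cor:chance}). At $n=d+\lfloor s_L\rfloor$ the same answer is forced with probability at least $1-Q^{1-s_L}$.

Much of the theory of in-context learning describes algorithms that a transformer can run. The Bayesian account identifies the model's prediction with a posterior \cite{Xie22}. Trained transformers come close to optimal estimators on several real-valued function classes \cite{Garg22}. Their layers can implement steps of gradient descent \cite{VonOswald23}. Parities are a known empirical exception \cite{Bhattamishra24}, but an experiment cannot tell whether the architecture or the training is responsible. Reports of emergent abilities \cite{Wei22} have a similar ambiguity, because a discontinuous metric can conceal gradual progress \cite{Schaeffer23}.

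Existing lower bounds address other regimes. Constant-depth transformers cannot solve linear equations in the worst case without chain of thought, provided that $\mathsf{TC}^0\ne\mathsf{NC}^1$ \cite{Feng23}. Logarithmic depth bounds for graph problems follow from a conjecture on parallel computation \cite{SHT24}. Chain-of-thought bounds are known for unique hard attention \cite{Amiri25} and for a bounded-attention oracle model \cite{Tomlinson26}. Raz's memory bound for learning parities \cite{Raz16} concerns a learner that cannot store its examples, whereas a transformer keeps all of them.

Two lines of work are closest to ours. Chen, Peng, and Wu \cite{CPW24} proved the first unconditional lower bound for multi-layer decoders. It is a worst-case width bound of $N^{2^{-4L}}$, on prompts of length $N$, for a composition problem laid out in segments of decreasing size. We take from them the use of such segments and the observation that earlier tokens keep no record of later ones. Separately, quadratic communication bounds are known for rank and subspace problems over finite fields \cite{SW12,LSWW14,SS24}. The one-layer case of our theorem is of this type. To our knowledge, no unconditional bound was known for learning this family from independent examples with two or more unrestricted softmax layers.

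The main difficulty is that the answer has a short certificate. The contexts consistent with one value of $\theta$ form a combinatorial rectangle of probability at least $Q^{-d}$. A discrepancy argument therefore stops at $O(d\log Q)$ bits, which is the bandwidth of a single example. We get past this point by examining the decoder on contexts whose kernel contains a planted subspace of large dimension. Such contexts almost never occur in the task, but the decoder's output is bounded on them too. Limited attention makes its mean output nearly a low-degree function of the planted subspace, and a bounded function of low degree is almost constant on lines. Planting a line is the original task. The degree argument is inspired by the lower bound of Koiran, Nesme, and Portier for Simon's problem \cite{KNP05}. The passage between layers duplicates a segment, as in the Cauchy--Schwarz method of Babai, Nisan, and Szegedy \cite{BNS92}.

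\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2.2em]
\item \textbf{An unconditional gap between determinacy and prediction.} Below the scales \eqref{eq:s}, a decoder cannot distinguish true labels from random labels (Theorem~\ref{thm:main}). It can neither predict a forced answer nor recognize that a query is forced (Corollaries~\ref{cor:chance} and~\ref{cor:forced}).
\item \textbf{Bounds on width, depth, and chain of thought.} Near the identification threshold and without chain of thought, $L=1,2,3,4,\ldots$ layers need bandwidth of order $d^2,d^{3/2},d^{5/4},d^{8/7},\ldots$ per example. Constant depth and small width require a chain of thought nearly as long as the prompt (Corollary~\ref{cor:resources}).
\item \textbf{Emergence independent of the metric.} As the exponent of the reasoning length crosses one value, the best decoder passes from an answer independent of the task to the correct answer (Theorem~\ref{thm:emergence}).
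\item \textbf{Optimal exponents.} A pipelined elimination protocol attains both Fibonacci exponents in the communication model to which the lower bound applies (Theorem~\ref{thm:protocol}).
\end{enumerate}

\section{Decoders as readers of a linear context}\label{sec:model}

\subsection{The task family and the architecture}

Let $\F$ be a field with $Q$ elements.

\begin{definition}[Linear and null contexts]
Let $A\in\F^{n\times d}$ be uniform. For $\theta\in\F^d$, the \emph{linear context} is the matrix $z=(A,A\theta)$, with law $\Prb_\theta$. Its rows are the examples. The \emph{null context}, with law $\Prb_{\nul}$, is a uniform matrix in $\F^{n\times(d+1)}$. A query $q\in\F^d$ is \emph{forced} if $q\in\Row(A)$. Accuracy is the probability of outputting $\theta^\top q$ when $\theta$ is uniform.
\end{definition}

Under $\Prb_\theta$ the matrix $z$ is uniform subject to having $(\theta,-1)$ in its kernel. One application will treat $A$ itself as the context, so we allow rows of length $D\in\{d,d+1\}$.

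\begin{definition}[Decoder]\label{def:decoder}
Each row of $z$ is written as $\tau$ tokens by an arbitrary encoding. The initial state $h_t^0$ at position $t$ consists of $t$ and the token at $t$. For each layer $1\le\ell\le L$ and each channel $1\le c\le H$, set
\[
o^\ell_{t,c}=\rho_{\ell,c}\left(
\frac{\sum_{u\le t}\alpha_{\ell,c}(h_t^{\ell-1},h_u^{\ell-1})\,\nu_{\ell,c}(h_t^{\ell-1},h_u^{\ell-1})}
{\sum_{u\le t}\alpha_{\ell,c}(h_t^{\ell-1},h_u^{\ell-1})}\right),
\qquad
h_t^\ell=(h_t^{\ell-1},o^\ell_{t,1},\ldots,o^\ell_{t,H}).
\]
The weights $\alpha_{\ell,c}>0$ and the values $\nu_{\ell,c}$ are arbitrary real functions. Each rounding map $\rho_{\ell,c}$ is nondecreasing and takes at most $2^p$ values. Increasing $p$ if necessary, we assume $2^p\ge16d^2\log_2Q$. The decoder has \emph{bandwidth} $B$ and \emph{overhead} $\omega\ge1$ if
\[
\tau LHp\le B=\omega d\log_2Q.
\]
\end{definition}

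A softmax transformer with rounded attention outputs has this form, with $H$ equal to the number of heads times the head dimension. Its residual stream is a function of $h_t^\ell$. The definition places no restriction on positional encodings, feed-forward maps, normalization, weight norms, or the precision of attention scores.

A \emph{continuation} is a sequence of tokens that follows the context. It begins with one or more fixed tokens, which encode the query. Each further token, and the final output, is a function of the states of the preceding continuation tokens and of an independent random seed. This covers both discrete and continuous chains of thought.

\begin{problem}[Reading a forced answer]
Determine the depth, bandwidth, continuation length, and surplus $n-d$ that a decoder needs in order to answer a forced query better than chance.
\end{problem}

\subsection{Probes and readers}

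Let $\mathbf h_i^\ell$ be the tuple of layer-$\ell$ states of the tokens of row $i$. It depends only on the first $i$ rows, and it determines $\mathbf h_i^j$ for $j\le\ell$.

\begin{definition}[Reader]
For $1\le\ell\le L$, a \emph{depth-$\ell$ probe} of an $n$-row context is a function
\[
z\longmapsto\rho\left(\frac{f_0+\sum_{i=1}^nf_i(\mathbf h_i^{\ell-1})}{g_0+\sum_{i=1}^ng_i(\mathbf h_i^{\ell-1})}\right),
\]
where the $f_i$ are real, the $g_i$ are positive, and $\rho$ is nondecreasing with at most $2^p$ values. A \emph{depth-$\ell$ reader with budget $R$} is a function $\Phi:\F^{n\times D}\to[-1,1]$ computed by a decision tree that makes at most $R/p$ such probes on each path. A depth-$0$ reader is a constant in $[-1,1]$.
\end{definition}

\begin{lemma}[Later tokens are readers]\label{lem:reader}
Let $T$ fixed tokens follow the context. Every $[-1,1]$-valued function of their layer-$\ell$ states is a depth-$\ell$ reader with budget $TB/\tau$. The same holds, with $\ell=L$, for a continuation of at most $T$ tokens with a fixed seed.
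\end{lemma}

\begin{proof}
Compute the states token by token, and within each token layer by layer. When a channel is evaluated, the current token's previous state and the states of all preceding tokens outside the context are known. Their contributions give the constants $f_0,g_0$, and the tokens of row $i$ give $f_i,g_i$. Each channel is therefore one probe, and there are at most $TLH\le TB/(\tau p)$ of them. A generated token is a function of states that have already been computed.
\end{proof}

\begin{lemma}[Splitting a reader at a cut]\label{lem:split}
Let $\Phi$ be a depth-$\ell$ reader with budget $R$, where $\ell\ge1$ and $n\le2d$. Cut the context into earlier rows $y$ and later rows $x$. Then $\Phi$ is a finite sum
\begin{equation}\label{eq:split}
\Phi(y,x)=\sum_e\lambda_e\,\psi_e(y)\,\phi_e(y,x),
\qquad |\psi_e|,|\phi_e|\le1,
\end{equation}
with $\sum_e|\lambda_e|\le2^{2R}$, in which each $\phi_e$ is a function of the layer-$(\ell-1)$ states of the rows of $x$.
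\end{lemma}

\begin{proof}
Call $\sum_e|\lambda_e|$ the weight of such a representation. Weights add under sums and multiply under products.

A probe takes a given value exactly when its ratio lies in an interval. The indicator of this event is a difference of two indicators, each of which is constant or has the form $\one[X+Y>0]$ or $\one[X+Y\ge0]$. Here $Y$ depends only on $y$, and $X$ depends only on the layer-$(\ell-1)$ states of $x$. List the $N\le Q^{nD}$ possible values of $X$ in decreasing order. The comparison becomes $i<j$, where $i\in\{0,\ldots,N-1\}$ is determined by $X$ and $j\in\{0,\ldots,N\}$ is determined by $y$. In binary notation,
\[
\one[i<j]=\sum_b\one[i_b=0]\,\one[j_b=1]\,\one[i\text{ and }j\text{ agree above bit }b].
\]
An equality test has weight one, since $\one[u=u']=\E_\sigma\,\sigma(u)\sigma(u')$ for a uniformly random sign function $\sigma$. Each outcome of a probe thus has weight at most $2(nD\log_2Q+1)\le2^p$. The tree has at most $2^R$ leaves, and the indicator of each leaf has weight at most $2^R$.
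\end{proof}

For $\ell=1$ the factor $\phi_e$ depends only on $x$, as in two-party communication. For $\ell\ge2$ it also depends on $y$, because the rows of $x$ have already attended to $y$. They may have read far more than $R$ bits in doing so. The next two sections control this dependence.

\section{Planted subspaces and flat statistics}\label{sec:flat}

In this section $n$ and $D$ are arbitrary. We write $U\le V$ for inclusion of subspaces, $zV=0$ for $V\le\Ker z$, and $\gb Nk$ for the number of $k$-dimensional subspaces of $\F^N$. We use the elementary bounds
\begin{equation}\label{eq:count}
Q^{k(N-k)}\le\gb Nk\le Q^{kN},
\qquad
\sum_{i=0}^k\gb ki\le Q^{k^2},
\qquad
\prod_{i\ge1}(1-Q^{-i})>\frac14.
\end{equation}
By the last bound, a uniform matrix of any shape has full rank with probability greater than $1/4$.

\subsection{The subspace expansion}

Fix a nontrivial additive character $\chi$ of $\F$. For $\Gamma\in\F^{n\times D}$ put $\chi_\Gamma(z)=\chi(\sum_{i,j}\Gamma_{ij}z_{ij})$, and write $\Phi=\sum_\Gamma\widehat\Phi(\Gamma)\chi_\Gamma$. For $U\le\F^D$ let
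\[
\eta_U:=\sum_{\Gamma:\ \Row(\Gamma)=U}\chi_\Gamma .
\]
These functions are real, because the index set is closed under negation. They are pairwise orthogonal, and $\E\,\eta_U^2\le Q^{n\dim U}$.

\begin{definition}[Subspace coefficients and flatness]
For $\Phi:\F^{n\times D}\to\R$ define
\[
\Phi[U]:=\E\,\Phi\,\eta_U=\sum_{\Row(\Gamma)=U}\widehat\Phi(\Gamma),
\qquad
\|\Phi\|_{(k)}:=\bigl(\E_{\dim U=k}\,\Phi[U]^2\bigr)^{1/2},
\]
where $U$ is uniform. The function $\Phi$ is \emph{$m$-flat} if $\|\Phi\|_{(k)}\le Q^{-km}$ for all $0\le k\le m$.
\end{definition}

\begin{lemma}[Planted means]\label{lem:expansion}
For every $V\le\F^D$,
\begin{equation}\label{eq:expansion}
\E[\Phi(z)\mid zV=0]=\sum_{U\le V}\Phi[U],
\end{equation}
and these identities determine the coefficients. Moreover,
\begin{equation}\label{eq:bessel}
\|\Phi\|_{(k)}^2\le Q^{-k(D-n-k)}\,\E\,\Phi^2 .
\end{equation}
\end{lemma}

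\begin{proof}
Given $zV=0$, the rows of $z$ are independent and uniform in $V^\perp$. The conditional mean of $\chi_\Gamma$ is then $1$ if $\Row(\Gamma)\le V$ and $0$ otherwise. This gives \eqref{eq:expansion}, and uniqueness follows by induction on $\dim V$. Bessel's inequality gives $\sum_{\dim U=k}\Phi[U]^2\le Q^{nk}\E\,\Phi^2$. Divide by $\gb Dk$ and use \eqref{eq:count}.
\end{proof}

For a line $U$, the coefficient $\Phi[U]$ is the change in the mean of $\Phi$ caused by planting $U$. A flat statistic therefore behaves in the same way on linear and null contexts. By \eqref{eq:bessel}, every bounded statistic is flat while $n$ is well below $D$. We must show that readers remain flat after $n$ passes $D$.

\subsection{Extrapolation from large subspaces}

\begin{lemma}[Bounded expansions of low degree]\label{lem:extrapolation}
Let $1\le k\le m\le K$. Let $b$ be a real function on the subspaces of $\F^K$ that vanishes in dimensions greater than $m$. If $|\sum_{U\le V}b(U)|\le M$ for every $V\le\F^K$, then
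\[
\bigl(\E_{\dim W=k}\,b(W)^2\bigr)^{1/2}\le32\,M\,Q^{-k(K-k-m)/2}.
\]
\end{lemma}

\begin{proof}
For $\dim W=k$ define
\[
P_W(t):=\sum_{U\ge W}b(U)\,t^{\dim U-k}.
\]
This polynomial has degree at most $m-k$, and $P_W(0)=b(W)$.

For $N\ge k$ consider the function $f(X)=\sum_{U\le\Ker X}b(U)$ on $\F^{N\times K}$. It is bounded by $M$. Since
\[
\one[XU=0]=Q^{-N\dim U}\sum_{\Row(\Gamma)\le U}\chi_\Gamma(X),
\]
we have $\widehat f(\Gamma)=Q^{-Nk}P_W(Q^{-N})$ whenever $\Row(\Gamma)=W$. At least $Q^{Nk}/4$ matrices $\Gamma$ have row space $W$. Parseval's identity therefore gives
\begin{equation}\label{eq:nodes}
\Bigl(\sum_{\dim W=k}P_W(Q^{-N})^2\Bigr)^{1/2}\le2MQ^{Nk/2}.
\end{equation}
Lagrange interpolation at the $m-k+1$ points $Q^{-k},\ldots,Q^{-m}$ yields
\[
P_W(0)=\sum_{N=k}^m\gamma_NP_W(Q^{-N}),
\qquad
\gamma_N=\prod_{\substack{k\le N'\le m\\ N'\ne N}}\frac1{1-Q^{N'-N}}.
\]
The factors with $N'<N$ have product at most $4$, and each remaining factor has absolute value at most $1$. Hence $|\gamma_N|\le4$. By \eqref{eq:nodes} and the triangle inequality,
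\[
\Bigl(\sum_{\dim W=k}b(W)^2\Bigr)^{1/2}\le8M\sum_{N=k}^mQ^{Nk/2}\le32MQ^{mk/2}.
\]
The claim follows from $\gb Kk\ge Q^{k(K-k)}$.
\end{proof}

This lemma is where the short certificate is overcome. The weight $2^{2R}$ in Lemma~\ref{lem:split} will be paid only in high dimensions, where the coefficients are small enough to absorb it. The low-dimensional coefficients are then controlled by boundedness.

\section{Flatness across one attention layer}\label{sec:transfer}

\begin{theorem}[Transfer of flatness]\label{thm:transfer}
Let $m,m',a$ be positive integers with $320m\le m'\le D/3$ and $a\le m'/4$. Let $y$ range over $\F^{(D-20m)\times D}$ and $x$ over $\F^{a\times D}$. Suppose that $|\Phi(y,x)|\le1$ and that $\Phi$ has a representation \eqref{eq:split} such that:
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item $\sum_e|\lambda_e|\le Q^{mm'/8}$;
\item for all $e,x,x'$, the function $y\mapsto\phi_e(y,x)\phi_e(y,x')$ is $m'$-flat.
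\end{enumerate}
Then $\Phi$, as a function of the whole matrix, is $m$-flat.
\end{theorem}

\begin{proof}
Put $K=20m$, so that $K\le m'/16$ and $\dim\Ker y\ge K$ for every $y$. Write $\Phi_y$ for the function $x\mapsto\Phi(y,x)$. For $0\le k\le K$ define
\[
\beta_k:=\Bigl(\E_{\dim U=k}\ \E\bigl[\Phi_y[U]^2\bigm| yU=0\bigr]\Bigr)^{1/2}.
\]
This is a seminorm of $\Phi$, and $\beta_0\le1$.

\medskip\noindent\emph{Step 1: high dimensions.} We show that
\begin{equation}\label{eq:high}
\beta_k\le Q^{-2kK}\qquad(m<k\le K).
\end{equation}
Consider one term $\psi(y)\phi(y,x)$. For fixed $y$ the factor $\psi(y)$ is a scalar of absolute value at most $1$, so it may be dropped. Let $\Psi_{x,x'}(y)=\phi(y,x)\phi(y,x')$. Expand the square using independent uniform $x,x'$, and apply \eqref{eq:expansion} in the variable $y$:
\begin{align*}
\E_U\,\E\bigl[\phi_y[U]^2\bigm|yU=0\bigr]
&=\E_{x,x'}\,\E_U\ \eta_U(x)\eta_U(x')\sum_{W\le U}\Psi_{x,x'}[W]\\
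&=\sum_{i=0}^k\gb ki\ \E_{\dim W=i}\ \E_{x,x'}\ \Psi_{x,x'}[W]\,G_W(x,x').
\end{align*}
Here $G_W(x,x')$ is the average of $\eta_U(x)\eta_U(x')$ over the $k$-dimensional subspaces $U\ge W$. The functions being averaged are pairwise orthogonal, each has $L^2$ norm at most $Q^{ak}$, and there are $\gb{D-i}{k-i}\ge Q^{(k-i)(D-k)}$ of them. Since $D-k\ge2m'$,
\[
\|G_W\|_2\le Q^{ak-(k-i)m'}.
\]
By (b), $\E_W\Psi_{x,x'}[W]^2\le Q^{-2im'}$ for all $x,x'$. Cauchy--Schwarz over $(W,x,x')$ bounds the whole sum by
\[
\sum_{i=0}^k\gb ki\,Q^{ak-km'}\le Q^{k(k+a-m')}\le Q^{-km'/2}.
\]
The triangle inequality and (a) now give $\beta_k\le Q^{mm'/8-km'/4}\le Q^{-km'/8}$ for $k>m$. This proves \eqref{eq:high}.

\medskip\noindent\emph{Step 2: low dimensions.} We show that
\begin{equation}\label{eq:low}
\beta_k\le Q^{-2km}\qquad(0\le k\le m).
\end{equation}
Let $\mu_k$ be the law of $y$ in the definition of $\beta_k$. The pair $(U,y)$ is uniform among the pairs with $\dim U=k$ and $yU=0$. Thus, given $y$, the subspace $U$ is uniform in $\Ker y$, and $\mu_k(y)$ is proportional to $\gb\kappa k$, where $\kappa=\dim\Ker y$.

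For $k<j\le K$ we claim that $\mu_k\le4\mu_j$. The ratio $\mu_k(y)/\mu_j(y)$ is proportional to $\prod_{i=k}^{j-1}(Q^{\kappa-i}-1)^{-1}$, so it is largest when $\kappa=K$. Its value there is at most $1/\mu_j(\kappa=K)$. Under $\mu_j$, given the planted subspace, $y$ is a uniform linear map from a space of dimension $D-j$ to $\F^{D-K}$. It is onto with probability greater than $1/4$, and this is the event $\kappa=K$. The claim follows.

Fix $1\le k\le m$. Draw $y$ from $\mu_k$, and then draw a uniform $K$-dimensional subspace $V\le\Ker y$. For every $V'\le V$, the sum $\sum_{U\le V'}\Phi_y[U]$ is a conditional mean of $\Phi_y$, so it lies in $[-1,1]$. After the terms of dimension greater than $m$ are deleted, all these sums are bounded in absolute value by
\[
M(y,V):=1+\sum_{U\le V,\ \dim U>m}|\Phi_y[U]|.
\]
A uniform $j$-dimensional subspace of $V$ is uniform in $\Ker y$. The triangle inequality, Jensen's inequality, the claim, and \eqref{eq:high} give
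\[
(\E M^2)^{1/2}\le1+\sum_{j=m+1}^K\gb Kj\cdot2\beta_j\le1+2\sum_{j>m}Q^{-jK}\le2.
\]
Apply Lemma~\ref{lem:extrapolation} to the truncated coefficients on $V$, square, and average over $(y,V)$. We obtain
\[
\beta_k\le64\,Q^{-k(K-k-m)/2}\le64\,Q^{-9km}\le Q^{-2km}.
\]

\medskip\noindent\emph{Step 3: joining the two segments.} Fix $U$ of dimension $i$. The matrices $y$ with $yU=0$ are the linear maps on $\F^D/U$, and $y\mapsto\Phi_y[U]$ is a function on this space. For $W\ge U$, let $c(U,W)$ be its subspace coefficient at $W/U$. Applying \eqref{eq:expansion} first in $x$ and then in $y$ gives
\[
\E[\Phi\mid yV=0,\ xV=0]=\sum_{U\le V}\E\bigl[\Phi_y[U]\bigm|yV=0\bigr]=\sum_{U\le W\le V}c(U,W).
\]
By uniqueness, $\Phi[W]=\sum_{U\le W}c(U,W)$.

Let $i\le k\le m$. Apply \eqref{eq:bessel} with $D-K$ rows, ambient dimension $D-i$, and subspace dimension $k-i$, and then average over $U$. For a uniform pair $U\le W$ of dimensions $i$ and $k$, this and \eqref{eq:low} give
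\[
\bigl(\E\,c(U,W)^2\bigr)^{1/2}\le Q^{-(k-i)(K-k)/2}\beta_i\le Q^{-2km}.
\]
Consequently $\|\Phi\|_{(k)}\le\sum_i\gb ki Q^{-2km}\le Q^{k^2-2km}\le Q^{-km}$.
\end{proof}

The budget in (a) is the product of two consecutive flatness parameters. This product is the source of the Fibonacci recurrence.

\section{The gap between determinacy and prediction}\label{sec:main}

Throughout this section the decoder has $L$ layers, bandwidth $B$, and overhead $\omega$, and $s_\ell$ is given by \eqref{eq:s}.

\begin{theorem}[Readers do not detect the task]\label{thm:main}
Assume $s_L\ge1$ and $n\le d+s_L$. Every depth-$L$ reader $\Phi$ with budget $Bs_{L+1}$ satisfies
\[
\|\Phi\|_{(1)}\le Q^{-s_L}.
\]
In particular, for $D=d+1$,
\begin{equation}\label{eq:main}
\frac1{Q^d}\sum_{\theta\in\F^d}\bigl(\E_\theta\Phi-\E_{\nul}\Phi\bigr)^2\le2Q^{-2s_L}.
\end{equation}
\end{theorem}

\begin{proof}
Choose powers of two $m_0\in(D/6,D/3]$ and $g\in[7680\omega,15360\omega)$. Put
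\[
m_1=\frac{m_0}{512},\qquad m_{\ell+1}=\frac{m_\ell m_{\ell-1}}{g\,m_0},\qquad
R_\ell=\frac{m_\ell m_{\ell-1}\log_2Q}{16}\qquad(\ell\ge1).
\]
Induction gives
\[
m_\ell=m_0\,512^{-F_\ell}\,g^{-(F_{\ell+1}-1)}\ge s_\ell,
\]
where the inequality uses $F_\ell\le F_{\ell+1}$ and $512\cdot15360<C$. Also $m_\ell\le m_{\ell-1}/512$. The numbers $m_0,\ldots,m_L$ are powers of two that are at least $1$, so they are integers. Finally, $B\le6\omega m_0\log_2Q$, which gives
\begin{equation}\label{eq:budget}
80\,m_{\ell+1}B\le R_\ell\qquad(\ell\ge1).
\end{equation}

We prove the following statement by induction on $\ell=1,\ldots,L$.
\begin{quote}
Every depth-$\ell$ reader with budget $R_\ell$, on a context with at most $D+20m_\ell$ rows, is $m_\ell$-flat.
\end{quote}
Let $n_\ell=D-20m_\ell$. If there are at most $n_\ell$ rows, the statement follows from \eqref{eq:bessel}. Otherwise let $y$ be the first $n_\ell$ rows and let $x$ be the remaining $a$ rows, so that $a\le40m_\ell\le m_{\ell-1}/4$. The total number of rows is at most $2d$, so Lemma~\ref{lem:split} applies. It gives a representation of weight at most $2^{2R_\ell}=Q^{m_\ell m_{\ell-1}/8}$. This is hypothesis (a) of Theorem~\ref{thm:transfer} with $m=m_\ell$ and $m'=m_{\ell-1}$.

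To verify (b), fix $x$ and $x'$. The rows of $x$ are now $a\tau$ fixed tokens following $y$. By Lemma~\ref{lem:reader}, $\phi_e(\cdot,x)$ is a depth-$(\ell-1)$ reader of $y$ with budget $aB$, and so is $\phi_e(\cdot,x')$. Both probe the same states of $y$, because those states do not depend on later tokens. Running one after the other computes their product with budget $2aB\le80m_\ell B$. If $\ell=1$, the product is constant and hence $m_0$-flat. If $\ell\ge2$, its budget is at most $R_{\ell-1}$ by \eqref{eq:budget}, and it is $m_{\ell-1}$-flat by induction. Theorem~\ref{thm:transfer} completes the inductive step.

Now $n\le D+20m_L$, and $Bs_{L+1}\le Bm_{L+1}\le R_L$ by \eqref{eq:budget}. Thus $\Phi$ is $m_L$-flat, and $\|\Phi\|_{(1)}\le Q^{-s_L}$. For $D=d+1$, the difference $\E_\theta\Phi-\E_{\nul}\Phi$ is the coefficient of the line spanned by $(\theta,-1)$. These $Q^d$ lines are distinct and form at least half of all lines. This proves \eqref{eq:main}.
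\end{proof}

\subsection{Prediction and recognition of forced answers}

\begin{corollary}[Chance performance under every score]\label{cor:chance}
Assume $s_L\ge1$ and $n\le d+s_L$, and fix a query $q$. Let $Y$ be the output, with values in a finite set $\mathcal Y$, of a continuation of at most $\tau s_{L+1}$ tokens on a linear context with uniform $\theta$. Let $Y'$ be the output on an independent null context. For every score $\Omega:\mathcal Y\times\F^d\to[0,1]$,
\[
\bigl|\E\,\Omega(Y,\theta)-\E\,\Omega(Y',\theta)\bigr|\le|\mathcal Y|\,Q^{-s_L}.
\]
In particular, if $q\ne0$ and $\mathcal Y=\F$, then $\Prb(Y=\theta^\top q)\le1/Q+Q^{1-s_L}$.
\end{corollary}

\begin{proof}
For each seed and each $v\in\mathcal Y$, the indicator of $Y=v$ is a reader with budget $Bs_{L+1}$, by Lemma~\ref{lem:reader}. Apply \eqref{eq:main} and average over the seed. The mean over $\theta$ of $|\Prb_\theta(Y=v)-\Prb(Y'=v)|$ is then at most $\sqrt2\,Q^{-s_L}$. Summing over $v$ shows that $(Y,\theta)$ and $(Y',\theta)$ are within total variation distance $|\mathcal Y|Q^{-s_L}$. For $q\ne0$, the label $\theta^\top q$ is uniform and independent of $Y'$.
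\end{proof}

The output may include a confidence value, a vector of logits, or any other summary of $(s_L/2)\log_2Q$ bits, and the error is still at most $Q^{-s_L/2}$. The decoder may depend on $q$, so announcing the query before the examples does not help.

\begin{corollary}[Forced queries are not recognized]\label{cor:forced}
Assume $s_L\ge1$ and $d-s_L/2\le n\le d$. A continuation of at most $\tau s_{L+1}$ tokens distinguishes a uniform query in $\Row(A)$ from a uniform query in $\F^d$ with advantage at most $3Q^{-s_L/2}$. The second query is unforced with probability at least $1-Q^{n-d}$.
\end{corollary}

\begin{proof}
Fix $\theta$ and the seed. Each label is then a function of its input and can be treated as part of the encoding. For each $q$, the acceptance indicator $\Phi_q(A)$ is a reader with $D=d$. The density of the uniform law on $\Row(A)$, relative to that on $\F^d$, is $\sum_{v\in\Ker A}\chi(q^\top v)$. Each nonzero $v$ lies in $\Ker A$ with probability $Q^{-n}$. By \eqref{eq:expansion}, the difference of the two acceptance probabilities is
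\[
Q^{-n}\,\E_q\sum_{v\ne0}\chi(q^\top v)\bigl(\E\,\Phi_q+\Phi_q[\F v]\bigr).
\]
Since $\sum_{v\ne0}\chi(q^\top v)=Q^d\one[q=0]-1$, the first term contributes at most $2Q^{-n}$. By Theorem~\ref{thm:main}, the second contributes at most $Q^{d-n-s_L}$. Their sum is at most $3Q^{-s_L/2}$. The last claim follows from $|\Row(A)|\le Q^n$.
\end{proof}

\subsection{Width, depth, and chain of thought}

\begin{corollary}[Resource bounds]\label{cor:resources}
Fix $Q$ and $\epsilon\in(0,1)$, and let $d\to\infty$. Suppose that a decoder has accuracy at least $1/Q+0.01$ on a nonzero query, with a continuation of at most $T$ tokens.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item If $L$ is fixed, $n\le d+O(1)$, and $T=O(\tau)$, then $B=\Omega\bigl(d^{1+1/(F_{L+2}-1)}\bigr)$.
\item If $L$ is fixed, $n\le d+d^{1-\epsilon}$, and $\omega=d^{o(1)}$, then $T\ge\tau d^{1-o(1)}$. In particular, $T\ge d^{2-o(1)}$ when $\tau=d+1$ and $Hp=d^{o(1)}$.
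\item If $n\le d+d^{1-\epsilon}$, $T\le\tau d^{1-\epsilon}$, and $\omega=(\log d)^{O(1)}$, then $L\ge(1-o(1))\log_\varphi\log d$, where $\varphi$ is the golden ratio.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $s_L\ge Cs_{L+1}$. If $s_{L+1}\ge\max\{1,\,n-d,\,T/\tau\}$, then Corollary~\ref{cor:chance} bounds the accuracy by $1/Q+Q^{1-C}$, a contradiction. Hence
\[
\frac{d}{C^{F_{L+2}}\,\omega^{F_{L+2}-1}}<\max\{1,\,n-d,\,T/\tau\}.
\]
Each item is a rearrangement of this inequality. For (iii), use $F_{L+2}\le\varphi^{L+1}$.
\end{proof}

\begin{remark}[Checking and repeated attempts]
A reader may compute without limit between probes. Theorem~\ref{thm:main} therefore covers repeated sampling and tree search, with the budget summed over all attempts. If the row encoding is injective, then counting the examples that contradict a proposed $\theta$ is a single probe. A refinement loop driven by this checker, in the spirit of \cite{AA26}, obeys the same bound.
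\end{remark}

\section{Emergence independent of the metric}\label{sec:emergence}

We now match the bound on continuation length when each example is a single vector-valued token. The construction uses the classical rank-one form of elimination \cite{ABS84}.

\begin{proposition}[Elimination by chain of thought]\label{prop:upper}
Let $Q$ be prime, $\tau=1$, and $n\le2d$. There is a three-layer decoder with dot-product softmax attention, $H=O(d)$, and $p=O(\log(dQ))$ that uses a continuation of $n+2$ tokens, decides whether the query is forced, and returns its label if it is. Each generated token holds $O(d)$ field elements.
\end{proposition}

\begin{proof}
Write the examples as column vectors $z_t\in\F^{d+1}$. Put $P_0=I$ and $w_t^\top=z_t^\top P_{t-1}$. If $w_t=0$, put $u_t=0$. Otherwise let $j$ be the first nonzero coordinate of $w_t$, and put $u_t=P_{t-1}e_j/(w_t)_j$. Define
\[
P_t=P_{t-1}-u_tw_t^\top=(I-u_tz_t^\top)P_{t-1}.
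\]
When $w_t\ne0$, the vector $u_t$ lies in the column space of $P_{t-1}$ and satisfies $z_t^\top u_t=1$. By induction, the column space of $P_t$ is the kernel of the first $t$ rows. Thus $q$ is forced with label $v$ exactly when $(q,v)^\top P_n=0$.

The $t$th generated token records $(u_t,w_t)$. To produce it, the first layer fetches $z_t$ by a sharply peaked positional score. The second and third layers compute
\[
w_t=z_t-\sum_{i<t}(z_t^\top u_i)w_i,
\qquad
P_{t-1}e_j=e_j-\sum_{i<t}(e_j^\top w_i)u_i.
\]
The last step fetches $q$ and computes $(q,0)^\top P_n$ and $e_{d+1}^\top P_n$ in the same way. These two vectors determine the answer.

It remains to evaluate a sum $\sum_i(x^\top k_i)v_i$ by softmax attention. Lift all entries to $\{0,\ldots,Q-1\}$, and give the prompt tokens zero keys and values. Use scores $\delta\,x^\top k_i$, and append a value coordinate that is $1$ at the first position and $0$ elsewhere. Dividing by this output coordinate removes the normalization and gives $\sum_ie^{\delta x^\top k_i}v_i$. Subtract the same quantity for a head with zero scores, and divide by $\delta$. For $\delta$ a sufficiently small inverse polynomial in $dQ$, and $p=O(\log(dQ))$, every coordinate is within $1/3$ of the required integer. The position-wise map rounds it and reduces it modulo $Q$.
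\end{proof}

\begin{theorem}[A threshold in reasoning length]\label{thm:emergence}
Fix a prime $Q$ and $L\ge3$. Let $\tau=1$, $n=d+\lfloor\sqrt d\rfloor$, and $q\ne0$. Let $\mathrm{Acc}_d(\gamma)$ be the supremum of the accuracy over $L$-layer decoders with bandwidth $d\log^2d$ and continuations of at most $d^\gamma$ tokens. Then
\[
\lim_{d\to\infty}\mathrm{Acc}_d(\gamma)=
\begin{cases}1/Q,&0<\gamma<1,\\ 1,&\gamma>1.\end{cases}
\]
For $\gamma<1$, every $[0,1]$-valued score of an output of at most $\sqrt d$ bits has expectation within $\exp(-d^{1-o(1)})$ of its expectation on a null context.
\end{theorem}

\begin{proof}
Here $\omega=O(\log^2d)$, so $s_L$ and $s_{L+1}$ are at least $d/(\log d)^{O(1)}$. Corollary~\ref{cor:chance} gives both statements for $\gamma<1$, since guessing attains $1/Q$. For $\gamma>1$ and large $d$, the decoder of Proposition~\ref{prop:upper} is admissible. By \eqref{eq:id}, its accuracy tends to $1$.
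\end{proof}

In the mirage mechanism of \cite{Schaeffer23,AA26}, a graded score improves while the thresholded score stays flat. Here the graded scores stay flat too. The examples have the same distribution on both sides of the threshold, and only the amount of computation changes.

\section{Optimality of the Fibonacci exponents}\label{sec:optimal}

The lower bound allows arbitrary computation inside each segment of the context. We show that with this freedom its exponents are exact. The following is a version of the autoregressive communication model of \cite{CPW24}.

\begin{definition}[Segment protocol]
The examples are divided into $k$ consecutive segments, each held by one player. A final player holds $q$. In each of $L$ simultaneous rounds, every player receives a message from each earlier player and appends it to its state. A message has a prescribed length and is an arbitrary function of the two players' current states. Sending it does not change the sender's state. In total, a player with $t$ examples receives at most $tB$ bits, where $B=\omega d\log_2Q$, and the final player receives at most $R$ bits.
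\end{definition}

For $n\ge d$ and the segments cut at $n_1<\cdots<n_L$, the proof of Theorem~\ref{thm:main} applies with messages in place of probes. At each cut used in the induction, a message to a known receiver depends either on $y$ alone or on the state of the player holding $x$. Lemma~\ref{lem:split} is then immediate. So these protocols also remain at chance when $n\le d+s_L$ and $R\le Bs_{L+1}$.

\begin{theorem}[Pipelined elimination]\label{thm:protocol}
For fixed $k$ and $L$ there is a constant $C'$ with the following property. Put $r_\ell=d/\omega^{F_{\ell+2}-1}$, and assume $\omega\ge C'$, $r_L\ge1$, and $d\le n\le2d$. For every division into $k$ segments:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item a protocol with $R\le C'Br_L$ returns $\theta^\top q$ whenever $\rank A=d$;
\item a protocol with $R\le B$ returns $\theta^\top q$ whenever the first $\lfloor n-C'r_{L-1}\rfloor$ inputs span $\F^d$.
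\end{enumerate}
\end{theorem}

\begin{proof}
Implied constants depend on $k$ and $L$. Note that $r_{-1}=r_0=d$ and $r_\ell r_{\ell-1}=\omega d\,r_{\ell+1}$. Regard $(q,0)$ and $e_{d+1}$ as the rows of the final player.

After round $\ell\le L-1$ there will be a segment boundary $c_\ell$ with $n-c_\ell=O(r_\ell)$. Let $N_\ell$ be the kernel of the first $c_\ell$ rows. Since the whole context has rank $d$, we have $\dim N_\ell\le1+n-c_\ell=O(r_\ell)$. We maintain two properties. The player whose segment ends at $c_\ell$, called the leader, knows a basis of $N_\ell$ expressed in the basis of $N_{\ell-1}$. Every later player knows its own rows as linear forms in the basis of $N_{\ell-1}$. Initially $c_0=0$ and $N_{-1}=N_0=\F^{d+1}$, and no leader is needed.

In round $\ell+1\le L-1$, the leader converts the rows of all later players to the basis of $N_\ell$. Over all rounds this costs $O(d)$ field elements per row, which is at most half of the allowance when $\omega\ge C'$. Let $t$ be the ceiling of a large constant multiple of $r_{\ell+1}$. If $n-c_\ell\le kt$, keep the same leader and the same basis. Otherwise some later segment contains at least $t$ of the last $kt$ examples, and its player becomes the new leader. In the same round it collects the basis of $N_\ell$ and all rows between $c_\ell$ and its own segment, expressed in the basis of $N_{\ell-1}$. This is
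\[
O(r_\ell r_{\ell-1})=O(\omega d\,r_{\ell+1})
\]
field elements, which fits in the other half of its allowance. It can now compute a basis of $N_{\ell+1}$.

For (i), in round $L$ the final player collects the basis of $N_{L-1}$ and all remaining rows, at a cost of $O(Br_L)$ bits. It finds a nonzero multiple of $(\theta,-1)$ in the basis of $N_{L-2}$ and evaluates its two forms on that vector. Their ratio is $-\theta^\top q$. For (ii), the space $N_{L-1}$ is already the line spanned by $(\theta,-1)$, and the leader sends the label in round $L$.
\end{proof}

For fixed $L$ we have $r_L=\Theta(s_{L+1})$ and $r_{L-1}=\Theta(s_L)$. No division into a bounded number of segments can therefore give better exponents by a communication argument alone.

\section{Problems left open}

\begin{problem}[Larger contexts]
Does a constant-depth decoder with polylogarithmic overhead and no chain of thought remain at chance with polynomially many examples?
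\end{problem}

This question meets a known obstacle. A channel with constant weights and two-valued rounding evaluates any threshold gate on bits held by earlier tokens. With $H=d$, a further $d^{1+\epsilon}$ examples can therefore serve as workspace for a constant-depth threshold circuit with $d^{2+\epsilon}$ gates acting on the first $2d$ examples. A positive answer would give a superlinear gate bound at every constant depth. To our knowledge such bounds are available only for depth two and restricted depth three \cite{KW16}.

\begin{problem}[Depth within a segment]
Determine the depth that a decoder with polylogarithmic overhead needs at $n=d+O(1)$ without chain of thought.
\end{problem}

Theorem~\ref{thm:protocol} suggests that a bound well beyond $\log\log d$ must use the fact that a segment's computation is distributed over its tokens.

\begin{problem}[Real regression]
Find an analogue of the subspace expansion for Gaussian inputs, and use it to bound the prediction error of a decoder of given depth.
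\end{problem}

\section{Scope and limitations}

The results are asymptotic. The constant $C$ has not been optimized, and the bounds say nothing about the dimensions $d\le5$ tested in \cite{AA26}. The proof uses a causal mask on the examples, finitely many bits in each attention output, and uniform inputs over a finite field. It does not cover bidirectional attention on the context or a tool that reads and solves the whole system. A repeated copy of the prompt is also outside its range.

The two upper bounds have different meanings. Proposition~\ref{prop:upper} constructs a transformer, but it does not show that training finds one. Theorem~\ref{thm:protocol} constructs a communication protocol, and an actual transformer may need more resources.

\section{Conclusion}

For random linear tasks, the context forces the answer after about $d$ examples. A decoder of constant depth and small overhead cannot use this information until it is given nearly $d$ further examples or a continuation nearly as long as the prompt, up to factors $d^{o(1)}$. Until then its answers are distributed almost exactly as they would be under random labels. The proof shows that each attention layer preserves flatness over planted subspaces at a quantified loss, and these losses follow a Fibonacci recurrence that is exact for segment protocols. Together with elimination by chain of thought, this gives a transition from chance to correct prediction that does not depend on how the answer is scored.

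\end{document}
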